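# The Download Cost of Individual Confidential Computing: Non-Uniform Information Costs One Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user stores $n$ symbols with a single untrusted provider, keeps a short key, and later requests a polynomial of degree $d$ of the data. Every $r$ symbols must remain private. For a fixed non-uniform memoryless source, the known scheme needs a key and a download of at least linear size. We fix the field and the degree, and consider ergodic hidden Markov sources with boundedly many states and nonzero transition probabilities bounded below. We give one scheme for all these sources with negligible leakage, key size $r+\operatorname{polylog} n$, and download $\min\{r^d,n\}\,n^{o(1)}$. Conversely, suppose that some stationary window of the source is not uniform on its support, and that $r$ exceeds a constant. Then every zero-error scheme whose key is at most a small constant fraction of $n$ downloads $\Omega(\min\{r^d,n/(1+J)\})-1$ symbols, where $J$ is the information that the upload carries about the key. Our scheme has $J\le\operatorname{polylog}n$. For uniform data, the corresponding bounds have $r^{d-1}$ in place of $r^d$. Finally, if the source is known and each symbol has conditional probabilities bounded below given all the others, we obtain exactly zero leakage with key size $O(r\log n)+\operatorname{polylog}n$ and a larger download.

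## I. Introduction

Coded computing usually protects data from a bounded coalition of workers and trusts the administrator who coordinates them [5]. A user of a single cloud provider has no such trusted party. Hiding all of the data from the provider would require a key as large as its entropy. Perfect subset privacy [2] therefore asks only that every set of $r$ symbols be hidden.

Deng, Ramkumar, and Raviv [3] showed that this guarantee is compatible with polynomial computation when the data is uniform. Their user adds a random codeword to the data, keeps a key of size $m=O(r\log n)$, and downloads at most $(m+1)^d$ symbols. Tarnopolsky, Deng, Ramkumar, Raviv, and Cohen [1] introduced *Individual Confidential Computing* (ICC) to treat non-uniform data. They retain the additive mask and analyze it through the smoothing results of [4]. Their key must exceed the Rényi entropy deficiency, which is at least $n-H_2(X)$. A similar dependence appears in entropic security [6], [7] and in recent work on single-server matrix multiplication [8].

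The deficiency is linear in $n$ even for independent tosses of a slightly biased coin. The download of [1] is then of order $n^d$, so the user might as well retrieve the data. Compression removes the deficiency, but a polynomial of the data need not have low degree in the compressed string. It thus remained open whether such data admits a short key and a short download together, and what the least download is.

In this paper, we answer both questions for finite-state sources, up to a factor $n^{o(1)}$, among schemes whose upload reveals little about the key. The leakage is negligible, and the user needs only bounds on the number of states and on the transition probabilities. The download is governed by $r^d$ when some window of the source is not uniform on its support, and by $r^{d-1}$ when the source is uniform. The converse allows arbitrary nonlinear encoders and decoders. When $r\le n^{1/(d+1)}$, it is tight among all schemes with key size $rn^{o(1)}$, regardless of what they reveal about the key. Our results concern key size and communication; we do not claim computational efficiency.

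The scheme inverts a sampler for the source and masks the resulting seed. This idea comes from the distribution-transforming encoders of honey encryption [9]. Here, the sampler must be a local polynomial map of low degree. Over $\mathbb F_2$, constant degree does not suffice even for coins of bias $1/3$ [10], [11], and we construct a sampler of degree $O(\log\log n)$. Masking its seed directly would give a download of $r^{O(d\log\log n)}$. To reach $r^d$, we spread the seed over buckets, as in batch codes [13], and arrange that few pairs of buckets interact. The converse shows that two encodings of non-uniform data cannot differ in only a few directions of the space of degree-$d$ polynomials.

Sections II and III give the model and the privacy metric. Section IV collects the tools, and Section V states and proves the main results. The appendices contain the sampler, the main lemma of the converse, and the zero-leakage construction.

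## II. Computation System Model

We use the model of [1], [3]. The field size $q$ and the degree $d\ge1$ are fixed. Logarithms and entropies are to base $q$ unless stated otherwise, and all random variables have finite range.

In the *storage phase*, a randomized encoder maps the data $X\in\mathbb F_q^n$ to an upload $\tilde X$ and a key $K\in\mathbb F_q^m$. The user retains only $K$. The admin receives $\tilde X$ and distributes shares to $N$ workers.

In the *computation phase*, the user announces a polynomial $f$ of total degree at most $d$. Despite up to $S$ straggling workers, the admin returns an answer $A(f,\tilde X)\in\mathbb F_q^D$. The user must recover $f(X)$ from $(f,K,A)$ with probability one. We call this an $(n,q,r,d,S)$ scheme, where $r$ is the security parameter of Section III.

**Definition 1 (Finite-state sources).** The class $\mathcal M(s,\eta)$ consists of the sources $X_i=\phi(V_i)$, where $V_0,V_1,\ldots$ is an irreducible aperiodic Markov chain with at most $s$ states, whose nonzero transition probabilities are at least $\eta$. The initial distribution and the map $\phi$ into $\mathbb F_q$ are arbitrary. A source is *non-flat* if, for some $l$, the stationary law of $l$ consecutive symbols is not uniform on its support.

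Every memoryless source, and every ergodic Markov source of finite order, belongs to some such class. If all stationary windows of a source have full support, then it is non-flat unless these windows are all uniform.

## III. Privacy and Security Metrics

**Definition 2 (ICC [1]).** A scheme is $\epsilon$-ICC for a source if $I(X_{\mathcal R};\tilde X)\le\epsilon$ for every $\mathcal R\in\binom{[n]}r$.

The case $\epsilon=0$ is perfect subset privacy. We also use the *key exposure*
$$J=I(K;\tilde X)\le m .$$

Since the coordinates of $X$ are polynomials of degree one, $X$ is a function of $(\tilde X,K)$. Hence every $\epsilon$-ICC scheme satisfies
$$m\ge \max_{\mathcal R}H(X_{\mathcal R})-\epsilon. \tag{1}$$

**Remark 1.** Any random matrices drawn by our encoder are part of $\tilde X$, and no randomness is shared in advance. For $\epsilon>0$, Definition 2 protects each set $\mathcal R$ chosen independently of the encoder's randomness. For $\epsilon=0$, every $r$-subset has its prior distribution given every possible upload, so the provider may even choose $\mathcal R$ after seeing $\tilde X$.

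## IV. Preliminaries

### A. Smoothing

For $U\in\mathbb F_q^k$ and side information $Z$, define
$$\operatorname{def}(U|Z)=k-H(U|Z),\qquad \Xi(U|Z)=q^k\sum_z\max_u\Pr[U=u,Z=z].$$
The following variant of the leftover hash lemma (cf. [4], [7]) compares masking by a code with masking by a random subcode.

**Lemma 1.** *Let $G$ be a fixed $M\times k$ matrix. Let $B$ be a random $m\times M$ matrix such that $tB$ is uniform for every $t\ne0$. Let $K\in\mathbb F_q^m$ and $T\in\mathbb F_q^M$ be uniform, with $B,K,T,(U,Z)$ independent. Then*
$$\operatorname{def}(U+KBG\,|\,Z,B)\le \operatorname{def}(U+TG\,|\,Z)+2q^{-m}\,\Xi(U|Z).$$

*Proof.* Put $F_z(u)=q^k\Pr[U=u|Z=z]$ and $\bar F_z(u)=\mathbb E_TF_z(u+TG)$. Then $\operatorname{def}(U+TG|Z)=\mathbb E\log\bar F_Z(U)$. By Jensen's inequality in $B$, the left side equals
$$\mathbb E\log\Big(q^{-m}\sum_tF_Z(U+tBG)\Big)\le\mathbb E\log\big(\bar F_Z(U)+q^{-m}F_Z(U)\big).$$
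Since $\log(1+x)\le2x$, it remains to bound $\mathbb E[F_Z(U)/\bar F_Z(U)]$. Given $Z=z$, this is the uniform average of $F_z^2/\bar F_z$, with $0/0=0$. The average of $F_z/\bar F_z$ on each coset of the row space of $G$ is at most one. The expectation is therefore at most $\mathbb E\max_uF_Z(u)=\Xi(U|Z)$. ∎

When $G$ is the identity, the first term on the right vanishes. A uniformly random Toeplitz matrix is a valid choice of $B$, and is described by $m+M-1$ symbols.

### B. A Local Polynomial Sampler

The next lemma is proved in Appendix A. Its implied constants depend only on $q,s,\eta$.

**Lemma 2.** *For all large $n$, there is a polynomial map $g:\mathbb F_q^{\bar n}\to\mathbb F_q^n$ of degree $c=O(\log\log n)$ with the following properties.*

1. *Its variables are divided into at most $n+2$ cells $u_0,u_1,\ldots$, each of size at most $\ell_0=\log^{O(1)}n$.*
2. *Each output coordinate depends only on $u_0,u_j,u_{j+1}$, for some $j\ge1$.*
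3. *Let $Q$ be the law of $g$ on a uniform input. Every source in $\mathcal M(s,\eta)$ satisfies $p_X\le\Lambda Q$ pointwise, where $\log\Lambda=\log^{O(1)}n$.*

### C. Code-Based Polynomial Computation

A linear space $\mathcal W$ of functions on $\mathbb F_q^M$ has an *information set*: a set of $\dim\mathcal W$ points whose values determine every member of $\mathcal W$. Suppose that $X=x(T)$ for a point $T$ known to the user, where the map $x(\cdot)$ is known to the admin, and that $f\circ x\in\mathcal W$ for every permitted $f$. Following [3], the admin gives $x(T')$ to $S+1$ workers for each $T'$ in an information set. The workers apply $f$, and the user interpolates. This costs $\dim\mathcal W$ downloaded symbols and $(S+1)\dim\mathcal W$ workers.

For uniform data, [3] takes $\tilde X=X+KG$, where every $r$ columns of the fixed matrix $G$ are independent and $m=O(r\log n)$. This gives $\epsilon=J=0$. The user can compute $f(-KG)$ alone, and $f(\tilde X-TG)-f(-TG)$ has degree at most $d-1$ in $T$. Alternatively, the admin can return $\tilde X$. Thus uniform data admits
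$$D\le\min\{(m+1)^{d-1},n\}. \tag{2}$$

## V. Main Results

**Theorem 1 (Achievability).** *Fix $q,d,s,\eta$. There is a constant $C$ with the following property. Let $n\ge C$, $1\le r<n$, $S\ge0$, and $0<\epsilon<1$, and put $\lambda=\log(n/\epsilon)$. There is a single $(n,q,r,d,S)$ scheme that is $\epsilon$-ICC for every source in $\mathcal M(s,\eta)$. Its key is uniform and independent of $X$, and*
$$m\le r+\lambda^C,\qquad J\le\log^Cn,\qquad D\le\min\{r^d,n\}\,\lambda^{C\log\log n},\qquad N\le(S+1)D.$$

**Theorem 2 (Converse).** *Fix $q$, $d$, and a non-flat finite-state source. There is $\delta>0$ such that, for $1/\delta\le r<n$, every $\epsilon$-ICC scheme with $m\le\delta n$ and $\epsilon\le\delta r$ satisfies*
$$D\ge\delta\min\Big\{r^d,\frac n{1+J}\Big\}-1.$$
*For the uniform source, the same statement holds with $r^{d-1}$ in place of $r^d$.*

The converse tolerates leakage linear in $r$, whereas the scheme achieves negligible leakage. If the class contains the uniform source, then (1) also shows that the key in Theorem 1 is optimal up to the additive term. Combining both theorems with (2) gives the following.

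**Corollary 1.** *Fix $0<\alpha<1$, and let $r=\lceil n^\alpha\rceil$ and $\epsilon=n^{-\log n}$. Among $\epsilon$-ICC schemes with $m=o(n)$ and $J\le n^{o(1)}$, the least download is*
$$n^{\min\{\alpha d,\,1\}+o(1)}\ \text{ for a non-flat finite-state source},$$
$$n^{\min\{\alpha(d-1),\,1\}+o(1)}\ \text{ for the uniform source}.$$
*If $\alpha\le1/(d+1)$, the same holds among all $\epsilon$-ICC schemes with $m\le rn^{o(1)}$, with no condition on $J$.*

Zero leakage is also compatible with a short key, as we prove in Appendix C.

**Theorem 3 (Zero leakage).** *Fix $q,d,s,\eta$. Consider a known source in $\mathcal M(s,\eta)$ of full support, such that $\Pr[X_i=a\,|\,(X_j)_{j\neq i}]\ge\eta$ for all $i$ and $a$. For all large $n$, all $1\le r<n$, and all $S$, it has a $0$-ICC scheme with*
$$m=O(r\log n)+\log^{O(1)}n,\qquad D\le m^{O(\log\log n)},\qquad N\le(S+1)D.$$

Theorem 3 covers stationary Markov sources of any fixed order with positive transition probabilities. Its download is $n^{o(1)}$ for polylogarithmic $r$. We do not know whether zero leakage can be attained at the download of Theorem 1, or whether the dependence on $J$ in Theorem 2 is necessary.

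**Example 1.** Let $X$ consist of independent Bernoulli$(1/3)$ bits, and take $d=2$, $r=\lceil n^{0.1}\rceil$, and $\epsilon=n^{-\log n}$. The condition in [1] requires a key longer than $0.15n$. Theorem 1 uses a key of $(1+o(1))n^{0.1}$ bits and downloads $n^{0.2+o(1)}$ bits. Every scheme with $m\le n^{0.8}$ must download $\Omega(n^{0.2})$ bits. For fair bits, $n^{0.1+o(1)}$ downloaded bits suffice.

### A. Scheme and Reliability Proof of Theorem 1

Take $g,c,\ell_0,\Lambda$ from Lemma 2. Let $w=\lceil\log_2(r+1)\rceil$, so that $r<2^w\le2r$. Choose an integer $t=O(\lambda)$, $t\geq1$, with $w2^w2^t/t!\le\epsilon/(3r)$. Set
$$m=r+\lceil\log(6\Lambda/\epsilon)\rceil,\qquad m_0=wt\ell_0+\lceil\log(18r\Lambda/\epsilon)\rceil=\lambda^{O(1)}.$$

The user draws independent fair bits $\xi_1,\xi_2,\ldots$ and places cell $j\ge1$ in the bucket
$$v_j=(\xi_j,\ldots,\xi_{j+w-1})\in\{0,1\}^w.$$
Cell $0$ occupies a separate bucket $v_0=*$. Consecutive labels overlap in $w-1$ bits, so only $2^{w+1}$ pairs $(v_j,v_{j+1})$ with $j\geq1$ can occur.

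An *expanded key* $T\in\mathbb F_q^M$, where $M=(2^w+1)m_0$, has one part $T_v\in\mathbb F_q^{m_0}$ for each bucket. The user draws independent uniform matrices $G_j$ with $m_0$ rows and one column for each variable of cell $j$. Define $G$ by letting cell $j$ of $TG$ be $T_{v_j}G_j$. Finally, the user draws a uniform $m\times M$ Toeplitz matrix $B$. The scheme is as follows.

1. The user draws $U$ uniformly from $g^{-1}(X)$, which is nonempty by Lemma 2, and draws a uniform key $K$. The upload is
$$\tilde X=(\xi,(G_j)_j,B,\tilde U),\qquad \tilde U=U+KBG.$$
2. The admin runs the procedure of Section IV-C with $x(T)=g(\tilde U-TG)$, and appends $B$ to the answer.
3. The user interpolates $f\circ x$ and evaluates it at $T=KB$, obtaining $f(g(U))=f(X)$.

It remains to specify $\mathcal W$. By locality, each coordinate of $x(T)$ is a polynomial of degree at most $c$ in $(T_*,T_v,T_{v'})$, for one of the $2^{w+1}$ possible pairs $(v,v')$. All such polynomials span a space of dimension at most $4r(3m_0+1)^c$, which contains the constants. Let $\mathcal W$ be the span of products of $d$ members of this space. It contains $f\circ x$, and depends on neither $\tilde X$ nor $f$. Hence
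$$D\le\big(4r(3m_0+1)^c\big)^d+m+M\le r^d\lambda^{O(\log\log n)}.$$
If $r^d>n$, the admin instead returns the whole upload, which has $n\lambda^{O(1)}$ symbols.

### B. Leakage Proof of Theorem 1

By Lemma 2,
$$\Pr[U=u]=q^{-\bar n}\,\frac{p_X(g(u))}{Q(g(u))}\le\Lambda q^{-\bar n}. \tag{3}$$
In particular, $J=I(K;\tilde U|\xi,G,B)\le\bar n-H(U)\le\log\Lambda$.

Fix $\mathcal R\in\binom{[n]}r$. The vector $X_{\mathcal R}$ is a function of cell $0$ and at most $2r$ other cells of $U$. Call these cells *relevant*. Call $\xi$ *balanced* if no bucket contains more than $wt$ relevant cells.

Cells $j\geq1$ whose indices are congruent modulo $w$ have independent uniform labels. A given bucket therefore receives $t$ or more relevant cells from a given residue class with probability at most $\binom{2r}t2^{-wt}\le2^t/t!$. By the union bound, $\xi$ is unbalanced with probability at most $\epsilon/(3r)$. Since
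$$I(X_{\mathcal R};\tilde X)=I(X_{\mathcal R};\tilde U\,|\,\xi,G,B)$$
and $H(X_{\mathcal R})\le r$, the unbalanced values contribute at most $\epsilon/3$.

Now fix a balanced $\xi$. By (3), $\Xi(U|X_{\mathcal R})\le\Lambda q^r$. For a uniform expanded key $T$, Lemma 1 gives
$$I(X_{\mathcal R};\tilde U|G,B)\le\operatorname{def}(\tilde U|X_{\mathcal R},G,B)\le\operatorname{def}(U+TG|X_{\mathcal R},G)+\epsilon/3. \tag{4}$$

Order the buckets. Let $U^v$ be the part of $U$ in bucket $v$, and let $G^v$ be the concatenation of the corresponding matrices $G_j$. Let $Z_v$ consist of all relevant cells of $U$ and all cells of $U$ in earlier buckets. The earlier parts of $U+TG$, as well as $X_{\mathcal R}$, are functions of $Z_v$, $G$, and the earlier parts of $T$. The chain rule and the independence of the keys and matrices thus give
$$\operatorname{def}(U+TG|X_{\mathcal R},G)\le\sum_v\operatorname{def}(U^v+T_vG^v\,|\,Z_v,G^v).$$

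The variables $U^v$ and $Z_v$ share at most $wt\ell_0$ coordinates of $U$. Every assignment to $k$ coordinates of $U$ has probability at most $\Lambda q^{-k}$, by (3). Therefore $\Xi(U^v|Z_v)\le\Lambda q^{wt\ell_0}$. Apply Lemma 1 with the identity as the fixed matrix and $G^v$ as the random matrix. Each of the at most $3r$ summands is then at most $2\Lambda q^{wt\ell_0-m_0}\le\epsilon/(9r)$. Together with (4) and the unbalanced contribution, this proves $I(X_{\mathcal R};\tilde X)\le\epsilon$. ∎

### C. Proof of Theorem 2

We construct many uploads that are compatible with the same list of keys, and show that a random polynomial forces them to receive different answers.

For a non-flat source, let $p$ be the stationary law of a window of length $l$ that is not uniform on its support $\mathcal A\subseteq\mathbb F_q^l$. Give each $a\in\mathcal A$ the *label* $p(a)$, and put $e=d$. For the uniform source, let $p$ be uniform on $\mathcal A=\mathbb F_q$, give $a$ the label $a$, and put $l=1$ and $e=d-1$. In both cases there are at least two labels. Let $\kappa=\frac14\min_{a\in\mathcal A}p(a)$.

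A word $x\in\mathcal A^k$ is *$\tau$-typical* if $|-\frac1k\log p^k(x)-H(p)|\le\tau$. A pair $(x,x')$ is *separated* if both words are $\tau$-typical and their labels differ in at least $\kappa k$ positions. Write $\Delta(x,x')$ for the linear functional $f\mapsto f(x)-f(x')$ on polynomials of degree at most $d$ in $lk$ variables. The following lemma is proved in Appendix B.

**Lemma 3.** *There are $\tau,\gamma\in(0,1)$, depending only on $p,q,d$, such that the following holds for all large $k$. Let $\mathcal U$ be a space of functionals with $\dim\mathcal U\le\gamma k^e$. Let $E_{\mathcal U}$ be the set of $x\in\mathcal A^k$ for which some separated pair $(x,x')$ has $\Delta(x,x')\in\mathcal U$. Then $p^k(E_{\mathcal U})\le q^{-\gamma k}$.*

We will also use Fano's inequality in the form
$$P(\mathcal E)\log\frac1{P'(\mathcal E)}\le\mathbb D(P\|P')+1, \tag{5}$$
valid for all distributions $P,P'$ and events $\mathcal E$. The constants below are chosen in their order of appearance, with $\delta$ last. The condition $r\ge1/\delta$ makes all lengths large.

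**Step 1: Random arrays have no low-dimensional partners.** Put $\gamma_1=\gamma/(20l)$, and let $1\le h\le k^e$. Call an array of $h$ rows from $\mathcal A^k$ *soft* if at least $h/2$ of its rows $x^i$ belong to separated pairs $(x^i,x'^i)$ whose functionals together span a space of dimension at most $\gamma_1h$.

We bound the probability of softness under $p^{kh}$ by a sample compression argument [19]. There are at most $3^h$ choices for the set of these rows and a subset whose functionals form a basis. There are at most $q^{lk\gamma_1h}$ choices for the partners of the basis rows. Given these choices and the basis rows, the span $\mathcal U$ is fixed. At least $0.45h$ further independent rows must lie in $E_{\mathcal U}$. Hence, for large $k$,
$$p^{kh}(\text{soft})\le3^hq^{0.05\gamma kh}q^{-0.45\gamma kh}\le q^{-\gamma kh/4}. \tag{6}$$

**Step 2: Nearly independent windows.** For $x'\in\mathcal A^{n'}$, let $\operatorname{Near}(x')$ be the set of words whose labels differ from those of $x'$ in fewer than $2\kappa n'$ positions. A symbol drawn from $p$ differs from any given label with probability at least $4\kappa$. By Hoeffding's inequality [17], there is $c_1>0$ such that, for large $n'$, each set $\operatorname{Near}(x')$ has $p^{n'}$-probability at most $q^{-2c_1n'}$. The same bound holds for the set of words that are not $\tau/2$-typical.

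Choose a small $\delta_1\le c_1$. Let $P$ and $\pi$ be the transition matrix and stationary law of the hidden chain. For all sufficiently large $t$, we have $P^t(v,v')\le q^{\delta_1}\pi(v')$. By placing a sufficiently long constant gap before each window, we obtain $n'=\Omega(n)$ disjoint windows such that any $j$ of them have joint law at most $q^{\delta_1j}p^j$.

From now on, $X\in\mathcal A^{n'}$ denotes the vector of these windows. Under its law, each of the exceptional sets above has probability at most $q^{-c_1n'}$. For a small constant $\delta_2$, put
$$k=\min\{\lfloor r/l\rfloor,n'\}=\Omega(r),\qquad h=\Big\lfloor\min\Big\{k^e,\frac{\delta_2n'}{1+J}\Big\}\Big\rfloor .$$
If $h=0$, the claimed bound is trivial for small $\delta$, so assume $h\ge1$.

**Step 3: Several keys for one upload.** Write $X=x(\tilde X,K)$. Given $\tilde X$, draw $\mathbf K=(K_1,\ldots,K_h)$ independently from the conditional law of $K$, and put $X^i=x(\tilde X,K_i)$. Each triple $(\tilde X,K_i,X^i)$ has the same law as $(\tilde X,K,X)$.

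Let $R$ be any set of $k$ windows. By conditional independence and convexity, the divergence of the array $(X^i_R)_{i\le h}$ from $p^{kh}$ is at most
$$h\big(I(X_R;\tilde X)+\mathbb D(p_{X_R}\|p^k)\big)\le h(\epsilon+\delta_1k).$$
By (5) and (6), the array is soft with probability at most $0.01$, provided that $\delta_1$ and $\delta$ are small.

Call a value $(y,\mathbf z)$ of $(\tilde X,\mathbf K)$ *good* if it has positive probability and satisfies two conditions:

- its array is soft for at most a tenth of the sets $R$;
- at least $0.9h$ of the words $x(y,z_i)$ are $\tau/2$-typical.

Markov's inequality shows that $(\tilde X,\mathbf K)$ is good with probability at least $1/2$.

**Step 4: A large packing.** For a fixed $\mathbf z$, call two good uploads $y,y'$ *apart* if $x(y,z_i)\notin\operatorname{Near}(x(y',z_i))$ for at least $0.9h$ indices $i$. Choose a maximal family $\mathcal P(\mathbf z)$ of pairwise apart good uploads, and let $L=\max_{\mathbf z}|\mathcal P(\mathbf z)|$.

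By maximality, every good upload fails to be apart from some member of the family. Averaging over indices, there is an $i$ such that, with probability at least $0.05$,
$$X^i\in\bigcup_{y'\in\mathcal P(\mathbf K)}\operatorname{Near}(x(y',K_i)).$$
If $X^i$ and $\mathbf K$ were independent, this event would have probability at most $Lq^{-c_1n'}$. Moreover, the conditional independence of the keys gives
$$I(X^i;\mathbf K)\le H(K_i)+I\big(\tilde X;(K_j)_{j\ne i}\,\big|\,K_i\big)\le m+hJ.$$
Inequality (5) now yields
$$0.05(c_1n'-\log L)\le m+hJ+1\le\delta n+\delta_2n'+1.$$
For small $\delta_2$ and $\delta$, it follows that $\log L\ge c_1n'/2$. Fix $\mathbf z$ attaining $L$.

**Step 5: Counting answers.** Let $y,y'$ be distinct members of $\mathcal P(\mathbf z)$. For at least $0.7h$ indices, both $x(y,z_i)$ and $x(y',z_i)$ are $\tau/2$-typical, and their labels differ in at least $2\kappa n'$ positions. By Hoeffding's inequality for sampling without replacement, each such pair restricts to a separated pair on a uniformly random $R$ with probability at least $0.99$. By Markov's inequality, at least $h/2$ of them do so simultaneously with probability at least $0.9$.

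Since $y$ is good, some $R$ has this property and also gives a non-soft array for $y$. Consequently, the functionals
$$f\mapsto f(x(y,z_i))-f(x(y',z_i)),\qquad i\in[h],$$
span a space of dimension greater than $\gamma_1h$.

Let $f$ be a uniformly random polynomial of degree at most $d$ in the window coordinates. If $A(f,y)=A(f,y')$, then a user holding $z_i$ produces the same output for both uploads. Correctness forces all these functionals to vanish on $f$, which has probability at most $q^{-\gamma_1h}$.

On the other hand, for every $f$, two independent uniform members of $\mathcal P(\mathbf z)$ receive the same answer with probability at least $q^{-D}$. Therefore
$$q^{-D}\le L^{-1}+q^{-\gamma_1h}\le2q^{-\gamma_1h},$$
where we take $\delta_2\le c_1/2$. Thus $D\ge\gamma_1h-1$, and the theorem follows from the choice of $h$. ∎

## Appendix A: Proof of the Sampler Lemma

### A. Distributions on Small Alphabets

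**Lemma 4.** *Fix $C_0$, and let $q^a\le\log^{C_0}n$. There is a polynomial map $\Gamma(\theta,u)\in\mathbb F_q^a$, of total degree $O(\log\log n)$ in $\log^{O(1)}n$ variables, with the following property. For every distribution $\nu$ on $\mathbb F_q^a$ whose nonzero masses are at least $\nu_0=\log^{-C_0}n$, some $\theta$ satisfies*
$$\Pr_u[\Gamma(\theta,u)=x]\ge(1-n^{-2})\nu(x)\quad\text{for all }x.$$

*Proof.* Let $L=\lceil2\log n\rceil$, and choose $w=O(\log\log n)$ with $q^w\nu_0\ge q^{a+1}L$. Write $u=(v,y,z)\in\mathbb F_q^w\times\mathbb F_q^L\times\mathbb F_q^L$. For each *slot* $t\in\mathbb F_q^w$, the parameter $\theta$ contains $x_t,x'_t\in\mathbb F_q^a$ and $e_t\in\mathbb F_q^L$. Define
$$\Gamma=\sum_t\mathbf 1[v=t]\Big(x_t+\Big(\sum_je_{t,j}y_jz_j\Big)^{q-1}(x_t'-x_t)\Big).$$
Its degree is at most $(q-1)(w+3)+1$. Say that a slot has *weight* $k$ if $e_t$ has exactly $k$ nonzero entries. Such a slot selects $x_t$ with probability $\frac1q+\frac{q-1}q q^{-k}$, and otherwise selects $x_t'$.

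Fix $x_0$ in the support of $\nu$. For every other $x$ in the support, write
$$q^w\nu(x)=n_x+L+\tfrac{q-1}q\rho_x,$$
where $n_x\ge0$ is an integer and $0\le\rho_x<2$. Assign to $x$ a total of $n_x+qL$ slots, all with $(x_t,x'_t)=(x,x_0)$. The first $n_x$ have weight zero.

Among the other $qL$ slots, use as many slots of weight $k$ as the coefficient of $q^{-k}$ in the base-$q$ expansion of $\rho_x$, for $0\le k\le L$. This uses at most $1+(q-1)L\le qL$ slots. Give weight $L$ to those left over. The sum of $q^{-k}$ over these $qL$ slots is within $qL\,q^{-L}$ of $\rho_x$. Hence the mass of $x$ is within $q^{1-w}L\,q^{-L}$ of $\nu(x)$.

At most $q^w(1-\nu(x_0))+q^{a+1}L\le q^w$ slots have been assigned. Let the remaining slots always output $x_0$. The error at every point of the support, including $x_0$, is at most $q^{a+1-w}L\,q^{-L}\le\nu_0n^{-2}$. ∎

### B. Proof of Lemma 2

Let $P$ be the transition matrix and $\pi$ its stationary law. By Wielandt's bound, $P^{s^2}$ is positive, so its entries are at least $\eta^{s^2}$. Hence $\pi\ge\eta^{s^2}$, and Doeblin's contraction bound gives
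$$|P^t(y,y')/\pi(y')-1|\le C_1\rho^t,$$
where $C_1\ge1$ and $\rho<1$ depend only on $s,\eta$. An arbitrary initial distribution increases probabilities by a factor of at most $\eta^{-s^2}$ over the stationary one. We may therefore assume stationarity. Label the states by vectors over $\mathbb F_q$ of constant length.

Let $b$ be a power of $q$ with $\log_2n\le b<q\log_2n$, and put $\beta_0=1/(8qb)$. Choose $\ell=O(\log\log n)$ with $C_1\rho^\ell\le\beta_0$. Then $C_1\rho^{b\ell}\le\beta_0^b\le n^{-2}$. We call the states at multiples of $\ell$ the *skeleton*, and divide time into segments of length $b\ell$. Outputs beyond time $n$ are discarded.

Let $\mathsf N(\gamma)$ be the law on $\mathbb F_q$ with masses $(1-\gamma)/q+\gamma\mathbf 1[z=0]$. Adding independent variables of this form multiplies their parameters, and mixing them averages their parameters. We use these two operations as a Bernoulli factory [16] for one step of rejection sampling.

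**An ideal experiment.** Draw the states at all segment boundaries independently from $\pi$. In a segment with boundary states $Y_0,Y_b$, proceed as follows.

1. Draw two candidates $\mathbf Y=(Y_1,\ldots,Y_{b-1})$ and $\mathbf Y'$, with independent entries of law $\pi$. Put
$$\beta_t=\frac{P^\ell(Y_{t-1},Y_t)}{\pi(Y_t)}-1,\qquad W=\prod_{t=1}^b(1+\beta_t).$$
2. For $t\in[b]$, independently draw
$$Z_t\sim\mathsf N\Big(\frac{1+\beta_t}{1+2\beta_0}\Big),\qquad Z_t'\sim\mathsf N\Big(\frac{q}{q-1}\,b\beta_t(1+2\beta_0)^{t-1}\Big).$$
Draw $t^*$ uniformly from $[b]$, and put $Z=Z'_{t^*}+\sum_{t<t^*}Z_t$.
3. Use $\mathbf Y$ as the interior skeleton if $Z=0$, and use $\mathbf Y'$ otherwise.
4. For each two consecutive skeleton states, draw the corresponding $\ell$ data symbols from their true conditional law given these states.

Since $|\beta_t|\le\beta_0$, every mass of $Z_t$ is at least $\beta_0/(2q)$. The parameter of $Z_t'$ has absolute value at most $2b\beta_0e^{2b\beta_0}\le1/(2q)$, so every mass of $Z_t'$ is at least $1/(2q)$. In particular, these laws are well defined.

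Given $\mathbf Y$ and the boundary states, $Z$ has parameter
$$\frac q{q-1}\sum_{t=1}^b\beta_t\prod_{j<t}(1+\beta_j)=\frac q{q-1}(W-1).$$
Thus $\mathbf Y$ is kept with probability $1/q+W-1$. Let
$$\bar W=\mathbb E[W|Y_0,Y_b]=P^{b\ell}(Y_0,Y_b)/\pi(Y_b),$$
which is within $n^{-2}$ of one. Relative to $\pi^{b-1}$, the selected interior skeleton has density
$$(1/q+W-1)+1-(1/q+\bar W-1)=W+1-\bar W\ge(1-2n^{-2})W,$$
where we used $W\ge1-b\beta_0\ge1/2$.

The true skeleton has density equal to the product of the factors $W$ over all segments, relative to independent draws from $\pi$. Hence the ideal experiment produces every data word with at least $(1-2n^{-2})^n$ times its true probability.

**Implementation by polynomials.** Represent $t^*$ by $\log b$ uniform field symbols. There are $O(n)$ other draws. Each has an alphabet of polylogarithmic size and nonzero masses at least $\log^{-O(1)}n$. In Step 4, the alphabet has size $q^\ell$ and the nonzero masses are at least $\eta^\ell$. The law of a draw depends only on its type, on $t$, and on at most two states.

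Let $u_0$ be a table containing a parameter $\theta$ from Lemma 4 for each of these possibilities. Implement a draw that depends on the states $y$ as
$$\sum_{y'}\mathbf 1[y=y']\,\Gamma(\theta_{y'},u),$$
with fresh variables $u$. The indicators $\mathbf 1[y=y']$ have constant degree in $y$, and the indicators $\mathbf 1[t^*=t]$ have degree $O(\log\log n)$. Step 3 is the map $\mathbf Y+Z^{q-1}(\mathbf Y'-\mathbf Y)$. There are constantly many layers, and each increases a degree $c'$ to at most $O(c'+\log\log n)$. The total degree, including the table variables, is therefore $O(\log\log n)$.

Let $u_j$ contain the fresh variables of segment $j$ and of its left boundary. A final cell holds the variables of the last boundary. This proves properties 1 and 2.

The map $g$ does not depend on the source, since the source enters only through the value of $u_0$. For the appropriate value, every sequence of draws has at least $(1-n^{-2})^{O(n)}$ times its ideal probability. A uniform $u_0$ takes this value with probability at least $q^{-\ell_0}$. For large $n$, property 3 follows with $\Lambda=2\eta^{-s^2}q^{\ell_0}$. ∎

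## Appendix B: Proof of Lemma 3

We first record a standard dimension bound (cf. [18]).

**Lemma 5.** *For every $\mu>0$ there is $\mu'>0$ with the following property. If $\mathcal S\subseteq\mathbb F_q^k$ and $|\mathcal S|\ge q^{\mu k}$, then the restrictions to $\mathcal S$ of the polynomials of degree at most $e$ span a space of dimension at least $\binom{\lfloor\mu'k\rfloor}e$.*

*Proof.* Fix a monomial order. Call a monomial *standard* if its restriction to $\mathcal S$ is not a linear combination of the restrictions of smaller monomials. The standard monomials form a basis of the functions on $\mathcal S$, have individual degrees below $q$, and are closed under taking divisors. For small $\mu'$, we have $\sum_{i\le\mu'k}\binom ki(q-1)^i<q^{\mu k}$. Some standard monomial therefore involves more than $\mu'k$ variables. Its squarefree divisors of degree $e$ are linearly independent on $\mathcal S$. ∎

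Suppose that $p^k(E_{\mathcal U})>q^{-\gamma k}$, and fix a partner $x'$ for each $x\in E_{\mathcal U}$. We show that $\dim\mathcal U=\Omega(k^e)$, with a constant that does not depend on $\gamma$ once $\gamma$ is small. Decreasing $\gamma$ then gives a contradiction.

**The uniform source.** Take $\gamma\le1/4$. By the pigeonhole principle, there are a position $j$ and symbols $a\ne a'$ such that $(x_j,x_j')=(a,a')$ for at least $|E_{\mathcal U}|/(kq^2)\ge q^{k/2}$ words $x$. Let $f(u)=(u_j-a')f_1(u)$, where $\deg f_1\le d-1$. For these words,
$$\Delta(x,x')(f)=(a-a')f_1(x).$$
Lemma 5 gives $\dim\mathcal U=\Omega(k^{d-1})$.

**Non-flat sources.** For a law $\nu$ of a pair $(a,a')\in\mathcal A^2$, with marginals $\nu_1,\nu_2$, define
$$\Psi(\nu)=\mathbb D(\nu_1\|p)+\mathbb D(\nu_2\|p)+H_\nu(a|a').$$
If $\Psi(\nu)=0$, then both marginals equal $p$, and $a$ is a function of $a'$. This function maps $\mathcal A$ onto itself, so it is a permutation that preserves $p$. Thus $p(a)=p(a')$ almost surely. Since $\Psi$ is continuous on a compact simplex, there is a constant $C_2>0$ such that
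$$\nu\big(p(a)\ne p(a')\big)\le\kappa/2+C_2\Psi(\nu)\quad\text{for all }\nu. \tag{7}$$
Put $\mu=\kappa/(8C_2)$. Choose $\sigma\in(0,1)$, $\tau$, and $\gamma$ so that
$$\zeta:=2\tau+\gamma+2l\sigma\le\mu.$$

Let $\mathbf a$ have law $p^k$ conditioned on $E_{\mathcal U}$, and let $\mathbf a'$ be its partner. Typicality gives $H(\mathbf a)\ge k(H(p)-\tau-\gamma)$.

We now condition on random coordinates, as in correlation rounding [14]. Independently choose a uniform sequence $\mathbf j$ of $k_1=\lceil\sigma k\rceil$ distinct positions. Let $(a,a')$ be the pair of symbols at the last position. Let $Z$ consist of $\mathbf j$ and the pairs at its other positions.

The revealed pairs comprise at most $2l\sigma k$ field symbols. By subadditivity, the conditional entropies of the unrevealed coordinates of $\mathbf a$ sum to at least $H(\mathbf a)-2l\sigma k$. The last position is uniform among these coordinates, so
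$$H(a|Z)\ge H(p)-\tau-\gamma-2l\sigma.$$
Also, $H(a'|Z)\ge H(a|Z)-H(a|a',Z)$. By typicality, both $\mathbb E[-\log p(a)]$ and $\mathbb E[-\log p(a')]$ are at most $H(p)+\tau$. Writing $\nu_Z$ for the conditional law of $(a,a')$, we obtain
$$\mathbb E\Psi(\nu_Z)\le2\zeta+2H(a|a',Z).$$

Every chosen pair is separated, so $\Pr[p(a)\ne p(a')]\ge\kappa$. Averaging (7) gives
$$H(a|a',Z)\ge\kappa/(4C_2)-\zeta\ge\mu.$$
By symmetry, this bound holds with any position of $\mathbf j$ in place of the last. The chain rule, together with the fact that conditioning reduces entropy, yields
$$H(\mathbf a_{\mathbf j}\,|\,\mathbf a'_{\mathbf j},\mathbf j)\ge\mu k_1.$$

Hence there are a fixed $\mathbf j$ and a word $x^*$ such that, among the pairs with $x'_{\mathbf j}=x^*$, the restriction $x_{\mathbf j}$ ranges over a set $\mathcal S$ of size at least $q^{\mu k_1}$. Restrict the functionals in $\mathcal U$ to polynomials in the $lk_1$ variables of $\mathbf j$. The restricted space contains $f\mapsto f(y)-f(x^*)$ for every $y\in\mathcal S$. By Lemma 5, applied with $\mu/l$,
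$$\dim\mathcal U\ge\binom{\lfloor\mu'lk_1\rfloor}d-1=\Omega(k^d).\qquad∎$$

## Appendix C: Zero-Leakage Proof of Theorem 3

Write $p=p_X$. A *flat* is a set $\{u+tG:t\in\mathbb F_q^m\}\subseteq\mathbb F_q^{\bar n}$, given with its parametrization. Call a distribution *admissible* if it has the same $r$-wise marginals as $p$ and is supported on the image of a flat under $g$. The decomposition of a source into distributions with prescribed marginals follows [12].

It suffices to write $p$ as a finite mixture of admissible distributions $\mu_i$. The user then draws the index $i$ from its posterior given $X$, picks a preimage $U$ of $X$ in flat $i$, and uploads $(i,\tilde U)$, where $\tilde U=U+KG_i$ and $K$ is uniform. Given $i$ and $X$, the vector $\tilde U$ is uniform on the flat. Hence the law of $X$ given the upload is $\mu_i$, and the leakage is zero. The function $T\mapsto f(g(\tilde U-TG_i))$ has degree at most $cd$, so Section IV-C gives $D\le(m+1)^{cd}$.

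**A norm bound.** Let $\mathcal F$ be the real span of the functions of at most $r$ coordinates, and let $F=\dim\mathcal F\le(qn)^r$. For words $x,y$, let $y^I$ be $y$ with its coordinates in $I$ replaced by those of $x$. For $v\in\mathcal F$, inclusion–exclusion gives
$$v(x)=\sum_{|I|\le r}\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}v(y^{I'}).$$
There are at most $(3n)^r$ terms. If $y\sim p$, the assumption on conditional probabilities shows that each $y^{I'}$ has law at most $\eta^{-r}p$. Averaging over $y$, we get
$$\|v\|_\infty\le(3n/\eta)^r\,\mathbb E_p|v|. \tag{8}$$

**Approximate decomposition.** We claim that some $m=O(r\log n+\log\Lambda)$ has the following property. If $p'$ has the same $r$-wise marginals as $p$ and $p/2\le p'\le3p/2$, then some mixture $\bar\mu$ of admissible distributions satisfies $|\bar\mu-p'|\le p'/4$ pointwise. The proof corrects approximate marginals by reweighting, in the spirit of [15].

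Let $v_1=1,v_2,\ldots,v_F$ be an orthonormal basis of $\mathcal F$ in $L^2(p')$. By (8), $|v_i|\le C_*:=2(3n/\eta)^r$. Choose $u$ and $G$ uniformly, put $u_t=u+tG$, and define the measure
$$\nu=q^{-m}\sum_t\frac{p'(g(u_t))}{Q(g(u_t))}\,\delta_{g(u_t)},$$
where $\delta_x$ is the point mass at $x$. Each ratio is at most $2\Lambda$, and $\mathbb E\nu=p'$. Call the flat *regular* if the matrix $\Sigma=(\int v_iv_j\,d\nu)_{i,j}$ is entrywise within $1/(20FC_*)$ of the identity.

Condition on the value of any one point $u_t$. The other points are uniform, and $u_{t'},u_{t''}$ are independent unless $t'-t$ and $t''-t$ are proportional. Each entry of $\Sigma$ therefore has conditional mean square error at most $9q^{1-m}\Lambda^2C_*^4$. By Chebyshev's inequality and a union bound, a suitable $m=O(r\log n+\log\Lambda)$ makes the flat regular with conditional probability at least $0.9$. It follows that
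$$0.9p'\le\mathbb E[\nu\,\mathbf 1_{\rm regular}]\le p',\qquad\Pr[\text{regular}]\ge0.9.$$

For a regular flat, put $\rho=\sum_j(\Sigma^{-1})_{1j}v_j$. The Neumann series shows that each row of $\Sigma^{-1}-I$ has $\ell_1$ norm at most $1/(10C_*)$. Thus $|\rho-1|\le0.1$. Moreover,
$$\int v_i\rho\,d\nu=\mathbf 1[i=1]=\mathbb E_{p'}v_i,$$
so $\rho\nu$ is an admissible probability distribution. The mixture $\bar\mu=\mathbb E[\rho\nu\,|\,\text{regular}]$ lies between $0.81p'$ and $(11/9)p'$. This proves the claim.

**Exact decomposition.** The mixtures of admissible distributions form a polytope, which is nonempty by the claim. If $p$ lies outside it, some real function $\psi$ satisfies $\mathbb E_\mu\psi<\mathbb E_p\psi$ for every such mixture $\mu$. Adding a member of $\mathcal F$ preserves this inequality, and $\psi\notin\mathcal F$. We may therefore normalize $\psi$ so that
$$\mathbb E_p|\psi|=\min_{v\in\mathcal F}\mathbb E_p|\psi-v|=1.$$
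By $L^1$–$L^\infty$ duality, there is a function $\varphi$ with $|\varphi|\le1$ and $\mathbb E_p[\varphi\psi]=1$ that is orthogonal to $\mathcal F$ in $L^2(p)$. Apply the claim to $p'=(1+\varphi/2)p$. The resulting mixture satisfies $|\bar\mu-p'|\le3p/8$, and so
$$\mathbb E_{\bar\mu}\psi\ge\mathbb E_p\psi+\tfrac12-\tfrac38>\mathbb E_p\psi.$$
This contradiction proves that $p$ is a mixture of admissible distributions. ∎

## References

[1] S. Tarnopolsky, Z. Deng, V. Ramkumar, N. Raviv, and A. Cohen, "Individual confidential computing of polynomials over non-uniform information," arXiv:2501.15645, 2025.

[2] N. Raviv and Z. Goldfeld, "Perfect subset privacy for data sharing and learning," in *Proc. IEEE ISIT*, 2022.

[3] Z. Deng, V. Ramkumar, and N. Raviv, "Perfect subset privacy in polynomial computation via Reed–Muller information super-sets," arXiv:2405.05567, 2024.

[4] M. Pathegama and A. Barg, "Rényi divergence guarantees for hashing with linear codes," arXiv:2405.04406, 2024.

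[5] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. A. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," in *Proc. AISTATS*, 2019.

[6] A. Russell and H. Wang, "How to fool an unbounded adversary with a short key," in *Proc. EUROCRYPT*, 2002.

[7] Y. Dodis and A. Smith, "Entropic security and the encryption of high entropy messages," in *Proc. TCC*, 2005.

[8] A. Cohen, R. G. L. D'Oliveira, and A. Sprintson, "Low-rank masking for single-server matrix multiplication," arXiv:2609.18876, 2026.

[9] A. Juels and T. Ristenpart, "Honey encryption: Security beyond the brute-force bound," in *Proc. EUROCRYPT*, 2014.

[10] M. M. Khodabandeh and I. Shinkar, "On sampling lower bounds for polynomials," arXiv:2605.00995, 2026.

[11] Y. Zhong, "Exponential sampling lower bounds for polynomial sources," arXiv:2609.06371, 2026.

[12] B. Rassouli, F. E. Rosas, and D. Gündüz, "Data disclosure under perfect sample privacy," *IEEE Trans. Inf. Forensics Security*, vol. 15, 2020.

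[13] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Batch codes and their applications," in *Proc. ACM STOC*, 2004.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012.

[15] N. Alon, O. Goldreich, and Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Inf. Process. Lett.*, vol. 88, 2003.

[16] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, vol. 4, 1994.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[18] I. Ben-Eliezer, R. Hod, and S. Lovett, "Random low-degree polynomials are hard to approximate," *Comput. Complexity*, vol. 21, 2012.

[19] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," technical report, University of California, Santa Cruz, 1986.
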